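\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=3cm]{geometry}

\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tT}{\widetilde{T}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp bounds for the volume under the ROC surface when data are missing not at random:\\ one test is easy, two tests are hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.2cm}

\begin{abstract}
We study what can be learned about the volume under the ROC surface (VUS) under nonignorable verification bias, without a parametric verification model. Verification may be arbitrary, or nonignorable to a bounded degree, or restricted only by an instrumental variable. We prove that the VUS is identified only if the disease probabilities of almost all unverified subjects are. In particular, a binary instrument does not suffice. We then characterise the sharp bounds. Under arbitrary verification, they are estimated at rate $n^{-1/2}$ by statistics computable exactly in cubic time, with valid confidence intervals, and efficiently when the extremal class distributions are unique. The comparison of two tests behaves very differently. The sharp bounds for a difference of two VUS values are still estimable at rate $n^{-1/2}$, but no polynomial-time estimator attains any polynomial rate unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomised exponential time hypothesis, the best rate available in polynomial time is logarithmic. No such gap exists with two disease classes.
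\end{abstract}

\noindent{\small{\sc Key words:} Computational complexity; Diagnostic test; Instrumental variable; Partial identification; ROC analysis; Verification bias.}

\section{Introduction and background}
\label{sec:intro}
When a disease has three ordered stages, the usual summary of the accuracy of a diagnostic test is the volume under its ROC surface (VUS). This is the probability that the test ranks correctly three subjects, one from each stage \citep{scu,nak}. In practice the stage is often verified for only some patients, and selection for verification may depend on the stage itself. The missing data mechanism is then nonignorable (NI).

Available corrections of the VUS for NI verification rely on a model for this dependence \citep{zhang,toduc,to}. The same is true of their two-class predecessors and counterparts \citep{rot,liu,yu,hu}.

Let $T$ be the test result, $\A$ a vector of covariates, $\D=(D_1,D_2,D_3)^\top$ the vector of class indicators, and $V$ the verification status. We observe $n$ independent copies of $\mathbf{O}=(T,\A,V,V\D)$. If $T_{(1)},T_{(2)},T_{(3)}$ are independent test results from the three classes, the VUS is $\mu=\E\,\I(T_{(1)},T_{(2)},T_{(3)})$. Here $\I(t_1,t_2,t_3)$ equals $1$ if $t_1<t_2<t_3$, $1/2$ if $t_1=t_2<t_3$ or $t_1<t_2=t_3$, $1/6$ if $t_1=t_2=t_3$, and $0$ otherwise. Bias-corrected estimators have the form
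\begin{equation}
\widehat\mu(d)=\frac{\sum\I(T_i,T_\ell,T_r)\,d_{1i}d_{2\ell}d_{3r}}{\sum d_{1i}d_{2\ell}d_{3r}},
\label{eq:muhat}
\end{equation}
where the sums run over distinct $i,\ell,r$, and $d_i=(d_{1i},d_{2i},d_{3i})^\top$ is a substitute for $\D_i$. \citet{to} construct the $d_i$ from a model for $\rho_{k(1)}=\Pr(D_k=1|T,\A,V=1)$ and from the verification model
\begin{equation}
\mathrm{logit}\Pr(V=1|T,\A,\D)=\beta_0+\beta_1T+\boldsymbol\beta_2^\top\A_1+\lambda_1D_1+\lambda_2D_2 .
\label{eq:veri}
\end{equation}
In this model $\A=(\A_1,\A_2)$, and the excluded component $\A_2$ is an instrumental variable, which is allowed to be binary. The model for $\rho_{k(1)}$ can be checked on the verified subjects. Model (\ref{eq:veri}) involves the missing values, and those authors warn that misspecification may strongly affect the estimates.

This raises the question of what the data say about the VUS when (\ref{eq:veri}) is dropped. Partial identification \citep{manski} has answered such questions for simpler parameters. \citet{zhou} and \citet{kos} bound sensitivity and specificity. \citet{ram} treat linear and linear-fractional accuracy measures for a binary outcome, and \citet{zeng} bound the Wilcoxon--Mann--Whitney statistic when measurements are missing. Given an instrument, \citet{li} characterise the identified means, and \citet{chen} bound a mean by linear programming. These methods do not cover the VUS, which is a ratio of cubic functionals of the unknown disease probabilities.

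Even the natural guess for the worst case is wrong. Suppose that, in increasing order of $T$, the observed classes are $1,1,2,?,3,3,?$. Every nonincreasing imputation of the two missing classes gives an estimate of at least $1/2$. The smallest estimate is $1/3$, and it is obtained by imputing $1$ and then $2$.

In the present paper we obtain four results.
\begin{enumerate}[(a)]
\item The VUS is identified if and only if the disease probabilities of the unverified subjects are (Theorem \ref{th:rigid}).
\item Its sharp bounds are estimable at rate $n^{-1/2}$, without smoothness or uniqueness conditions, and we find the limit distribution (Theorem \ref{th:asy}).
\item Under arbitrary verification, the extremal populations have a simple structure (Theorem \ref{th:struct}). With $m$ unverified subjects, the extremes of (\ref{eq:muhat}) over all $3^m$ imputations are found in $O(n\log n+m^3)$ operations (Theorem \ref{th:comp}).
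\item For the difference between the VUS values of two tests, (b) remains true, but polynomial-time estimators converge only logarithmically in the worst case, under a standard complexity hypothesis (Theorem \ref{th:hard}).
\end{enumerate}

Our description of the identified set by selections of a random set follows \citet{ber}. The proof of (b) uses the envelope argument of \citet{mil}, and the form of the limit is familiar from stochastic programming \citep{sha}. Three works are close in spirit to (d). \citet{mov} prove that it is coNP-hard to decide whether a comparison of two areas under the ROC curve survives changes in a mixture of groups. \citet{ver} give evidence of statistical--computational gaps for high-dimensional NI missing data, against particular families of algorithms. \citet{bla} derive such gaps from NP-hardness in learning theory. The gap in (d) arises with just two measurements per subject, and holds against all polynomial-time algorithms.

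Section \ref{sec:2} defines the bounds and their estimators, and Section \ref{sec:3} gives the asymptotic theory. Section \ref{sec:4} deals with computation for one test, and Section \ref{sec:5} with the comparison of two tests. Section \ref{sec:6} concludes. The longer arguments are in the appendices.

\section{The proposal}
\label{sec:2}
Let $\X$ be a subvector of $\mathbf{O}$ that contains $T$, $V$ and $V\D$, and also the result $\tT$ of a second test if there is one. Let $P$ be the law of $\X$, and write $Pg=\int g\,dP$. Let $\mathcal S$ be the set of probability vectors in $\mathbb R^3$. In place of (\ref{eq:veri}), we assume only that
\begin{equation}
\E(\D|\X)\in C(\X).
\label{eq:C}
\end{equation}
Here $C(\X)$ is a nonempty compact convex subset of $\mathcal S$, depending measurably on $\X$, with $C(\X)=\{\D\}$ when $V=1$. Three choices of $C(\X)$ for $V=0$ are of particular interest.
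\begin{enumerate}
\item[(U)] \emph{Unrestricted verification.} Take $\X=\mathbf O$ and $C(\X)=\mathcal S$.
\item[(B)] \emph{Bounded nonignorability.} Let the logit in (\ref{eq:veri}) be $\beta+\lambda_1D_1+\lambda_2D_2$, where $\beta,\lambda_1,\lambda_2$ are arbitrary functions of $(T,\A)$ and $(\lambda_1,\lambda_2)$ stays in a given compact rectangle. Take $\X=\mathbf O$. By Bayes' rule, $C(\X)$ is the convex polygon of probability vectors proportional to $(\rho_{1(1)}e^{-\lambda_1},\rho_{2(1)}e^{-\lambda_2},\rho_{3(1)})$.
\item[(I)] \emph{Instrumental variable.} Let $\A_2$ take finitely many values and be independent of $V$ given $(T,\A_1,\D)$, and let $\Pr(V=v,D_k=1|T,\A_1)>0$ for all $v,k$. Take $\X=(T,\A_1,V,V\D)$ and $C(\X)=\{p\in\mathcal S:\mathbf Mp=\mathbf r\}$. The $k$-th column of $\mathbf M$ is the law of $\A_2$ given $(T,\A_1,V=1,D_k=1)$, and $\mathbf r$ is its law given $(T,\A_1,V=0)$.
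\end{enumerate}

An \emph{allocation} is a measurable function $u$ with $u(\bx)\in C(\bx)$ for all $\bx$. In each of the three cases, every allocation equals $\E(\D|\X)$ in some population that satisfies the assumptions and reproduces the law of $\mathbf O$. To obtain it, draw $\D$ from $u(\X)$; in case (I), then draw $\A_2$ from the corresponding column of $\mathbf M$. So the values of the VUS compatible with the observed law are exactly
\[
\mu(u,P)=\frac{N}{\theta_1\theta_2\theta_3},\qquad \theta_k=Pu_k,\qquad
N=\iiint\I(t_1,t_2,t_3)\prod_{k=1}^3u_k(\bx_k)\,dP(\bx_k).
\]
Define $\widetilde\mu$ in the same way from $\tT$, and put $\Delta=\mu-\widetilde\mu$. The symbol $\Gamma$ stands for either $\mu$ or $\Delta$, and its sharp bounds are
\[
\Gamma^-(P)=\inf_u\Gamma(u,P),\qquad \Gamma^+(P)=\sup_u\Gamma(u,P).
\]
We use the following conditions.
\begin{enumerate}[(C1)]
\item $\Pr(V=1,D_k=1)\ge\delta>0$ for $k=1,2,3$.
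\item Each test has a continuous distribution function.
\item $a_k(T)=\Pr(V=1,D_k=1|T)>0$ almost surely, for $k=1,2,3$.
\end{enumerate}

The quantity $\Gamma(u,P)$ depends only on the vector measure $u\,dP$. By the quotient rule, its derivative in the direction of a signed vector measure $\omega$ is $\int\varphi_{u,P}^\top\,d\omega$. For $\Gamma=\mu$, the components of $\varphi_{u,P}$ are
\begin{equation}
\begin{gathered}
\varphi_1(t)=\frac{\E\,\I(t,T_{(2)},T_{(3)})-\mu}{\theta_1},\qquad
\varphi_2(t)=\frac{\E\,\I(T_{(1)},t,T_{(3)})-\mu}{\theta_2},\\
\varphi_3(t)=\frac{\E\,\I(T_{(1)},T_{(2)},t)-\mu}{\theta_3},
\end{gathered}
\label{eq:phi}
\end{equation}
where the class distributions are those determined by $(u,P)$. For $\Gamma=\Delta$, one subtracts the analogous functions of $\tilde t$. In both cases $P(u^\top\varphi_{u,P})=0$. For a function $\varphi$ with values in $\mathbb R^3$, put
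\[
h^+_\varphi(\bx)=\max_{p\in C(\bx)}p^\top\varphi(\bx),\qquad h^-_\varphi(\bx)=\min_{p\in C(\bx)}p^\top\varphi(\bx).
\]

\begin{lemma}\label{le:foc}
Under (C1), the values $\Gamma(u,P)$ fill the closed interval $[\Gamma^-,\Gamma^+]$. If $u$ attains $\Gamma^\pm$ and $\varphi=\varphi_{u,P}$, then $u^\top\varphi=h^\pm_\varphi$, $P$-almost surely.
\end{lemma}
\begin{proof}
The allocations form a bounded closed convex subset of $L^2(P)^3$, which is weakly compact and connected. Each $\theta_k$ is weakly continuous and at least $\delta$. Also $N$ is weakly continuous on this set, because $\I$ is a limit in $L^2(P^3)$ of finite sums of products. This proves the first claim. If $u$ is a maximiser, then $P\{(v-u)^\top\varphi\}\le0$ for every allocation $v$. Take for $v$ a measurable selection with $v^\top\varphi=h^+_\varphi$. Minimisers are treated in the same way.
\end{proof}

A mean can be identified although the full-data law is not \citep{li}. The next theorem shows that the VUS offers no such shortcut.

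\begin{theorem}\label{th:rigid}
Under (C1)--(C3), $\mu^-=\mu^+$ if and only if $C(\X)$ is almost surely a single point. In case (I), the VUS is therefore identified if and only if $\mathbf M$ has rank $3$ almost surely. It is never identified by a binary instrument.
\end{theorem}

The proof is in Appendix \ref{app:A}. Thus any identification obtained from (\ref{eq:veri}) with a binary instrument depends on the functional form of that model.

We next describe the extremal populations in case (U). By (C2), we may transform $T$ to be uniform on $(0,1)$. For an allocation $u$, put $f_k(t)=\E(u_k|T=t)$ and
\begin{equation}
x(t)=\int_0^tf_1,\qquad y(t)=\int_0^tf_2,\qquad z(t)=\int_t^1f_3,\qquad\text{so that}\quad N=\int_0^1xzf_2 .
\label{eq:xyz}
\end{equation}
In case (U), the only constraints on $f$ are $f_k\ge a_k$ and $f_1+f_2+f_3=1$. Say that an allocation has \emph{type $J$} if it uses only classes 1 and 2 for unverified subjects with $T\in J$, and only classes 2 and 3 for those with $T\notin J$.

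\begin{theorem}\label{th:struct}
Consider case (U), under (C1)--(C3).
\begin{enumerate}[(i)]
\item Every maximiser of the VUS has type $(0,c)$, and every minimiser has type $(c,1)$, for some $c\in[0,1]$.
\item For any allocation of type $J=(0,c)$ (upper sign) or $J=(c,1)$ (lower sign),
\begin{align}
N={}&\int_J\Big\{(1-a_3)zx-\tfrac12a_3x^2\Big\}+\int_{J^c}\Big\{(1-a_1)xz-\tfrac12a_1z^2\Big\}\nonumber\\
&\mp\tfrac12x(c)z(c)\{x(c)+z(c)\}.
\label{eq:concave}
\end{align}
For fixed $J$, $\theta_1$ and $\theta_3$, the VUS is a strictly concave quadratic function of $f$. Hence $\mu^+$ is the maximum, over three scalars, of the value of a concave programme. Under every minimiser, the class of an unverified subject is a function of $T$.
\item Suppose also that $a_1$ is nonincreasing and $a_3$ is nondecreasing. A maximiser then imputes class 2 on an interval, and elsewhere class 1 below $c$ and class 3 above $c$. A minimiser imputes class 3 on an interval below $c$, class 1 on an interval above $c$, and class 2 elsewhere. The intervals may be empty.
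\end{enumerate}
\end{theorem}
\begin{proof}
Put $\phi=\theta_1\theta_2\theta_3\,\varphi_{u,P}$. By (\ref{eq:phi}), $\phi_1'=-zf_2$, $\phi_2'=zf_1-xf_3$ and $\phi_3'=xf_2$. So $\phi_3-\phi_1$ is strictly increasing, and there is a $c$ such that it is negative on $(0,c)$ and positive on $(c,1)$. By Lemma \ref{le:foc}, a maximiser imputes only classes with the largest $\phi_k$, and a minimiser only classes with the smallest. This gives (i).

On $J$ we have $z'=-a_3$ and $f_2=1-a_3-x'$. On $J^c$ we have $x'=a_1$ and $f_2=1-a_1+z'$. Substitute in (\ref{eq:xyz}) and integrate $zxx'$ and $xzz'$ by parts, using $x(0)=z(1)=0$. This gives (\ref{eq:concave}). Once $J,\theta_1,\theta_3$ are fixed, so are $z$ on $J$, $x$ on $J^c$, and the values $x(c),z(c)$. The remaining functions, $x$ on $J$ and $z$ on $J^c$, depend linearly on $f$ and determine it. Strict concavity then follows from (C3). Suppose that a minimiser mixes two classes on a set of test values of positive measure. It is then the midpoint of two different functions $f$ with the same $J,\theta_1,\theta_3$, which contradicts strict concavity.

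For (iii), the function $\xi=x/(x+z)$ is strictly increasing, and
\[
(\phi_2-\phi_1)'=(x+z)(1-a_3-\xi)\ \text{ on }J,\qquad
(\phi_2-\phi_3)'=(x+z)(a_1-\xi)\ \text{ on }J^c .
\]
So each difference, on its own interval, first increases strictly and then decreases strictly; either phase may be absent. This proves the claim for minimisers. For a maximiser, the function equal to $1-a_3$ on $(0,c)$ and to $a_1$ on $(c,1)$ is nonincreasing, because $a_1\le1-a_3$. Hence $\phi_2-\max(\phi_1,\phi_3)$ has the same unimodal shape on all of $(0,1)$.
\end{proof}

To estimate the bounds, let $\widehat\Gamma(d)$ be (\ref{eq:muhat}), or the difference of its values for the two tests, and put
\begin{equation}
\widehat\Gamma^-=\min_{d_i\in C(\X_i)}\widehat\Gamma(d),\qquad
\widehat\Gamma^+=\max_{d_i\in C(\X_i)}\widehat\Gamma(d).
\label{eq:est}
\end{equation}
Both are set to $0$ if some class has no verified subject. As a function of a single $d_i$, $\widehat\Gamma(d)$ is a ratio of affine functions with positive denominator. So the extremes are attained at extreme points of the sets $C(\X_i)$. In case (U), they are the smallest and largest complete-data estimates over all imputations of the missing classes.

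\section{Asymptotic behaviour}
\label{sec:3}
We first regard the map $C$ as known. This covers case (U), and also studies in which follow-up rules out certain classes for certain patients. Let $P_n$ be the empirical law of the $\X_i$, and define
\[
\Psi^\pm=\big\{h^\pm_\varphi:\ \varphi=\varphi_{u,P}\text{ for an allocation $u$ that attains }\Gamma^\pm(P)\big\}.
\]
By Lemma \ref{le:foc}, these functions have mean zero. Let $\widehat\varphi^{\,\pm}$ be the gradient $\varphi_{d,P_n}$ at a solution $d$ of the corresponding problem in (\ref{eq:est}), and put $\widehat\sigma_\pm^2=P_n\{(h^\pm_{\widehat\varphi^\pm})^2\}$.

\begin{theorem}\label{th:asy}
Let $\Gamma$ be $\mu$ or $\Delta$, and assume (C1) and (C2).
\begin{enumerate}[(i)]
\item $\E|\widehat\Gamma^\pm-\Gamma^\pm|\le Kn^{-1/2}$, where $K$ depends only on $\delta$.
\item We have
\[
\widehat\Gamma^+-\Gamma^+=\sup_{\psi\in\Psi^+}P_n\psi+o_p(n^{-1/2}),\qquad
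\widehat\Gamma^--\Gamma^-=\inf_{\psi\in\Psi^-}P_n\psi+o_p(n^{-1/2}),
\]
and the classes $\Psi^\pm$ are Donsker. If $\Psi^\pm=\{\psi\}$, then $\sqrt n(\widehat\Gamma^\pm-\Gamma^\pm)\stackrel{d}{\longrightarrow}\mathcal N(0,P\psi^2)$, and $\widehat\Gamma^\pm$ is efficient in the nonparametric model for $P$. This holds, in particular, if the extremal allocations all give the same joint law of each test with $\D$.
\item Suppose that $P\psi^2$ is bounded away from zero on $\Psi^-\cup\Psi^+$, and let $\zeta$ be the standard normal quantile of order $1-\alpha/2$. Then
\[
\big[\,\widehat\Gamma^--\zeta\widehat\sigma_-/\sqrt n,\ \ \widehat\Gamma^++\zeta\widehat\sigma_+/\sqrt n\,\big]
\]
contains $[\Gamma^-,\Gamma^+]$ with probability at least $1-\alpha-o(1)$. Uniqueness is not required.
\end{enumerate}
\end{theorem}
\begin{proof}
We treat upper bounds; for lower bounds, replace $\Gamma$ by $-\Gamma$. By Hoeffding's inequality, $P_n(V=1,D_k=1)\ge\delta/2$ for all $k$, except on an event of probability at most $3e^{-n\delta^2/2}$. Outside that event $\widehat\Gamma(d)=\Gamma(d,P_n)+O(1/n)$ uniformly in $d$, because at most $3n^2$ triples have a repeated index. So it suffices to study $\Gamma^+(P_n)$.

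Appendix \ref{app:B} defines a uniformly bounded Donsker class $\HH\supset\Psi^+$ with $\E\|P_n-P\|_\HH\le Kn^{-1/2}$. Let $u_s$ be a maximiser under $P_s=(1-s)P+sP_n$, and let $h_s$ be the function $h^+_\varphi$ for $\varphi=\varphi_{u_s,P_s}$. By Lemma \ref{le:env}, $h_s\in\HH$ and
\begin{equation}
\inf_{0<s<1}(P_n-P)h_s\ \le\ \Gamma^+(P_n)-\Gamma^+(P)\ \le\ \sup_{0<s<1}(P_n-P)h_s .
\label{eq:sand}
\end{equation}
This proves (i).

The same lemma gives $\sup_s|\Gamma^+(P_s)-\Gamma^+(P)|\le\|P_n-P\|_\HH$, which tends to zero almost surely. Lemma \ref{le:cons} then implies that $\sup_s\inf_{\psi\in\Psi^+}\|h_s-\psi\|_\infty\to0$. By (\ref{eq:sand}) and asymptotic equicontinuity,
\[
\Gamma^+(P_n)-\Gamma^+(P)\le\sup_{\psi\in\Psi^+}P_n\psi+o_p(n^{-1/2}).
\]
Conversely, fix a maximiser $u$ under $P$, with associated function $\psi\in\Psi^+$. The usual expansion of bounded V-statistics and Lemma \ref{le:foc} give
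\[
\Gamma^+(P_n)\ge\Gamma(u,P_n)=\Gamma^+(P)+P_n\psi+O_p(1/n).
\]
The set $\Psi^+$ is totally bounded in $L^2(P)$. Applying the last display on finite nets, and using equicontinuity again, proves the expansion in (ii).

Suppose that $\Psi^+=\{\psi\}$, and let $dQ_\varepsilon=(1+\varepsilon g)dP$ with $g$ bounded and $Pg=0$. Lemmas \ref{le:env} and \ref{le:cons} give $\{\Gamma^+(Q_\varepsilon)-\Gamma^+(P)\}/\varepsilon\to P(\psi g)$ as $\varepsilon\to0$. Thus $\psi$ is the efficient influence function.

For (iii), put $\sigma_0^2=\inf_{\Psi^+}P\psi^2$. Lemma \ref{le:cons} applies to the empirical maximiser, and the squares of the members of $\HH$ form a Glivenko--Cantelli class. Hence $\widehat\sigma_+\ge\sigma_0-o_p(1)$. By (ii), for every $\psi\in\Psi^+$,
\[
\Pr\big(\widehat\Gamma^++\zeta\widehat\sigma_+/\sqrt n<\Gamma^+\big)\le\Pr\big\{\sqrt nP_n\psi<-\zeta\sigma_0+o_p(1)\big\}.
\]
Let $n\to\infty$, and then let $P\psi^2$ approach $\sigma_0^2$. The bound tends to $\alpha/2$.
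\end{proof}

In case (U), the influence function of the upper bound is $V\D^\top\varphi+(1-V)\max_k\varphi_k$. In the extremal population this equals $\D^\top\varphi$, so the asymptotic variance is that of the complete-data estimator in that population.

In cases (B) and (I), the map $C$ must be estimated. Replacing it by $\widehat C$ changes (\ref{eq:est}) by at most a constant times the average Hausdorff distance between $\widehat C(\X_i)$ and $C(\X_i)$, on the event used above. In case (B), the polygon is a Lipschitz function of $(\rho_{k(1)})$. A correctly specified regular parametric model for the verified subjects, such as that of \citet{to}, therefore preserves the rate $O_p(n^{-1/2})$. Parts (ii) and (iii) do not account for this additional error.

\section{Computational aspects}
\label{sec:4}
The problems in (\ref{eq:est}) are not convex. For a single test they can nevertheless be solved globally.

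\begin{theorem}\label{th:comp}
Suppose that the $T_i$ are distinct and that each class has at least $n\delta/2$ verified subjects.
\begin{enumerate}[(i)]
\item In case (U), with $m$ unverified subjects, $\widehat\mu^-$ and $\widehat\mu^+$ can be computed exactly in $O(n\log n+m^3)$ arithmetic operations.
\item If the $C(\X_i)$ are arbitrary polygons with rational vertices, $\widehat\mu^-$ and $\widehat\mu^+$ can be computed to within $O(1/n)$ in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Sort the sample by $T$. Let $x_i$ count the verified subjects of class 1 before subject $i$, and let $z_i$ count those of class 3 after it. For an imputation, let $p_i$ and $q_i$ be the corresponding counts of imputed subjects. The numerator of (\ref{eq:muhat}) is the sum of $(x_i+p_i)(z_i+q_i)$ over the subjects of class 2. The denominator is the product of the class sizes.

Form a graph with nodes $(j,p,q)\in\{0,\dots,m\}^3$. The weight of $(j,p,q)$ is the sum of $(x_i+p)(z_i+q)$ over the verified subjects of class 2 that are preceded by exactly $j$ unverified subjects. After four sums have been stored for each $j$, it is evaluated in constant time. From $(j-1,p,q)$ draw arcs labelled $1,2,3$ to $(j,p+1,q)$, $(j,p,q)$ and $(j,p,q-1)$, respectively. The arc labelled 2 has weight $(x_i+p)(z_i+q)$, where $i$ is the $j$-th unverified subject. The other arcs have weight zero. Imputations that use class 1 exactly $m_1$ times and class 3 exactly $m_3$ times correspond to paths from $(0,0,m_3)$ to $(m,m_1,0)$. The numerator is the total weight of the path.

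Exchanging an imputed 3 with a later imputed 1 preserves the class sizes and does not decrease the numerator. So some heaviest path uses labels 1 and 2 up to a node $(j,m_1,m_3)$, and labels 2 and 3 afterwards. One forward recursion finds, for every node $(j,p,q)$, the heaviest path with labels 1, 2 from $(0,0,q)$. One backward recursion finds the heaviest path with labels 2, 3 from that node to $(m,p,0)$. Each recursion costs $O(m^3)$.

Likewise, some lightest path uses labels 2 and 3 up to a node $(j,0,0)$, and labels 1 and 2 afterwards. The first part has $p=0$ and the second has $q=0$. For each $j$, two recursions of cost $O(m^2)$ find the lightest parts for all $m_3$ and all $m_1$. In both problems, it remains to divide by the class sizes and to optimise over $(j,m_1,m_3)$. This proves (i).

For (ii), replace $C(\X_i)$, for unverified $i$, by the points of $\mathcal S\cap n^{-1}\mathbb Z^3$ within uniform distance $1/n$ of it. Replace the denominator of (\ref{eq:muhat}) by $\prod_k\sum_id_{ki}$. These changes cost $O(1/n)$. Now use a graph with one layer for each subject, in which $p$ is the class-1 weight already assigned and $q$ is the class-3 weight still to be assigned. Choosing $d_i$ leads from $(p,q)$ to $(p+d_{1i},q-d_{3i})$, with weight $p\,d_{2i}(q-d_{3i})$. This acyclic graph has polynomial size, and the endpoints of a path determine the denominator. Heaviest and lightest paths between all pairs of endpoints give the result.
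\end{proof}

\section{Application to the comparison of two tests}
\label{sec:5}
Diagnostic studies often ask whether a new test $\tT$ is at least as accurate as an established test $T$. This holds for every verification mechanism exactly when $\Delta^+\le0$ in case (U). The bound $\mu^+-\widetilde\mu^-$ is not sharp, because each subject belongs to the same class for both tests.

With two disease classes, the sample version of this problem is elementary. If $R_i$ and $\widetilde R_i$ are the ranks on the two tests, the difference between the empirical areas under the ROC curves is the sum of $R_i-\widetilde R_i$ over the diseased subjects, divided by the product of the class sizes. For each number of diseased subjects, it is maximised by sorting. With three classes, Theorem \ref{th:asy} shows that the statistical difficulty is unchanged, but the computational difficulty is not.

Let $\mathcal P$ be the set of laws of $(T,\tT,V,V\D)$ that satisfy (C2), and (C1) with $\delta=1/4$. A \emph{polynomial-time estimator} is a randomised algorithm that runs in time polynomial in $n$. It receives the $(V_i,V_i\D_i)$ and both sets of ranks, and may read binary digits of the test results. The \emph{risk} of an estimator $\check\Delta$ is $\sup_{P\in\mathcal P}\E|\check\Delta-\Delta^+(P)|$.

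Recall that MAX-CUT asks whether the vertices of a graph can be split into two sets joined by at least $\kappa$ edges. It is NP-complete \citep{gjs}. We also use the following consequence of the randomised version of the exponential time hypothesis \citep{ipz}.
\begin{enumerate}
\item[(H)] For some $\varepsilon>0$, no bounded-error randomised algorithm solves MAX-CUT on $M$ vertices in time $\exp\{O(M^\varepsilon)\}$.
\end{enumerate}

\begin{theorem}\label{th:hard}
Consider case (U).
\begin{enumerate}[(i)]
\item The estimator $\widehat\Delta^+$ has risk $O(n^{-1/2})$.
\item Deciding whether $\widehat\Delta^+\le0$ is coNP-complete, even for samples without ties.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator has risk $O(n^{-\gamma})$ for any $\gamma>0$. Under (H), there is a finite $\gamma$ such that none has risk $O\{(\log n)^{-\gamma}\}$.
\item Some polynomial-time estimator has risk $O(1/\log n)$.
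\end{enumerate}
\end{theorem}

The proof rests on the following lemma, which is proved in Appendix \ref{app:C}.

\begin{lemma}\label{le:red}
There are a constant $\gamma_0$ and a polynomial-time algorithm with the following property. Given a simple graph with $M\ge2$ vertices and an integer $0\le\kappa\le M^2$, it produces a law $P\in\mathcal P$ such that $\Delta^+(P)\ge M^{-\gamma_0}$ if some cut has at least $\kappa$ edges, and $\Delta^+(P)\le-M^{-\gamma_0}$ otherwise. The law is a mixture, with rational weights, of polynomially many components. In each, $(V,V\D)$ is constant and $(T,\tT)$ is uniform on a segment with positive slope and rational endpoints.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:hard}]
Part (i) is contained in Theorem \ref{th:asy}.

For (ii), an imputation with a positive difference certifies that $\widehat\Delta^+>0$, so the problem is in coNP. Take $P$ from Lemma \ref{le:red}, with weights $w_1,\dots,w_R$. Choose integers $n_j$ with sum $n$ and $|n_j-nw_j|\le1$. Divide the $j$-th segment into $n_j$ equal parts, and place one subject in each part, avoiding ties. Along a segment, the members of the class $\HH$ of Appendix \ref{app:B} have uniformly bounded variation. So this deterministic sample satisfies $\|P_n-P\|_\HH=O(R/n)$, and Lemma \ref{le:env} gives $\widehat\Delta^+=\Delta^+(P)+O(R/n)$. For a suitable $n$ polynomial in $M$, the sign of $\widehat\Delta^+$ therefore decides MAX-CUT.

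For (iii), the input of an estimator under $P$ can be simulated in time polynomial in $n$ and $M$, with negligible error in total variation. If the risk is below $M^{-\gamma_0}/4$, Markov's inequality shows that the sign of the estimate decides MAX-CUT with probability at least $3/4$. With risk $O(n^{-\gamma})$, an $n$ polynomial in $M$ suffices, so $\mathrm{NP}\subseteq\mathrm{BPP}$. With risk $O\{(\log n)^{-2\gamma_0/\varepsilon}\}$, the choice $n=\lceil\exp(M^\varepsilon)\rceil$ suffices for large $M$, which contradicts (H).

For (iv), put $B=\lceil\log n\rceil$ and $w=\lceil n/B\rceil$. Divide each of the two orderings of the sample into $B$ consecutive groups of at most $w$ subjects. For a feasible $d$, take the cumulative sums of the $d_{ki}$ at the ends of the groups, for each class and each ordering. Divide these sums by $w$ and round down. Consecutive values differ by $0$ or $1$, so there are at most $2^{6B}$ possible records, a number polynomial in $n$.

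For each record, use linear programming to find a feasible $d$ whose cumulative sums lie in the corresponding closed intervals of length $w$, if there is one. Report the largest $\widehat\Delta(d)$ found. For the record of a maximiser, all the cumulative sums of the $d$ found are within $2w$ of those of the maximiser. By (\ref{eq:lip}), the output is within $O(1/B)$ of $\widehat\Delta^+$, outside an event of exponentially small probability. Together with (i), this proves (iv).
\end{proof}

\section{Conclusion}
\label{sec:6}
Without a parametric verification model, the VUS is identified only when the disease probabilities of the unverified subjects are. Its sharp bounds nevertheless provide a workable analysis for a single test: they can be computed globally and estimated at the usual rate. For the comparison of two tests the data are equally informative, but no general polynomial-time method can extract that information at a polynomial rate, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Poor data are not the cause. In the laws of Appendix \ref{app:C}, the verification rate and both VUS values are close to one.

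Some questions remain open. Theorem \ref{th:hard} concerns the worst case, and its upper and lower powers of $\log n$ do not match. The confidence intervals of Section \ref{sec:3} require a known map $C$, so cases (B) and (I) need a correction for its estimation. Their finite-sample behaviour has not been examined here.

\appendix
\section{Proof of Theorem \ref{th:rigid}}
\label{app:A}
If $C(\X)$ is almost surely a point, then clearly $\mu^-=\mu^+$. Suppose that it is not, and take $T$ uniform on $(0,1)$. Some coordinate then varies over $C(\X)$ with positive probability. Let $u^0$ and $u^1$ be allocations that minimise and maximise this coordinate. The function $e(t)=\E(u^1-u^0|T=t)$ is not almost everywhere zero, and $e_1+e_2+e_3=0$.

Let $f,x,y,z,\theta_k$ refer to $u^0$, as in (\ref{eq:xyz}). By (C3), $x$ and $y$ are strictly increasing, $z$ is strictly decreasing, and $\mu=\mu(u^0,P)$ is positive. For every measurable $w:(0,1)\to[0,1]$, the allocation $u^0+w(T)(u^1-u^0)$ has class densities $f+we$.

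Assume that $\mu^-=\mu^+$. Then $N-\mu\theta_1\theta_2\theta_3$, evaluated at $f+we$, is a cubic polynomial in $w$ that vanishes for all such $w$. By scaling and polarisation, the symmetric kernels of its quadratic and cubic parts vanish almost everywhere. Thus, for almost all $s<t<r$,
\begin{align}
e_1(s)e_2(t)z(t)+e_1(s)e_3(t)\{y(t)-y(s)\}+x(s)e_2(s)e_3(t)&=\mu\sum e_i(s)e_j(t)\theta_k,\label{eq:k2}\\
e_1(s)e_2(t)e_3(r)&=\mu\sum e_i(s)e_j(t)e_k(r),\label{eq:k3}
\end{align}
where the sums run over the permutations $(i,j,k)$ of $(1,2,3)$.

By Lusin's theorem, there is a compact set $F$ of positive measure on which $e$ is continuous and nonzero, and on which each $e_k$ has constant sign (positive, negative or zero). Replace $F$ by the support of Lebesgue measure restricted to $F$. By continuity, (\ref{eq:k2}) and (\ref{eq:k3}) then hold for all $s\le t\le r$ in $F$.

Suppose first that one component of $e$ vanishes on $F$; the other two are then nonzero. Put $s=t$ in (\ref{eq:k2}). If $e_3=0$, we get $z=2\mu\theta_3$ on $F$. If $e_1=0$, we get $x=2\mu\theta_1$ on $F$. If $e_2=0$, we get $\mu\theta_2=0$. All three conclusions are impossible.

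So no component vanishes, and (\ref{eq:k3}) with $s=t=r$ gives $\mu=1/6$. For $s<r$ in $F$, put $q_k=e_k(r)/e_k(s)>0$. Taking $t=s$ and $t=r$ in (\ref{eq:k3}) gives
\[
q_3=\tfrac12(q_1+q_2),\qquad q_1^{-1}=\tfrac12(q_2^{-1}+q_3^{-1}).
\]
If $q_1\ne q_2$, then $q_3$ lies strictly between $q_1$ and $q_2$, while $q_1$ lies strictly between $q_2$ and $q_3$. This cannot happen, so $q_1=q_2=q_3$. Hence $e$ is proportional on $F$ to a fixed vector $v$, and (\ref{eq:k2}) shows that
\[
v_1v_2z(t)+v_1v_3\{y(t)-y(s)\}+v_2v_3x(s)
\]
is constant for $s\le t$ in $F$. With $s=\min F$, we see that $v_2z+v_3y$ is constant on $F$, so $v_2$ and $v_3$ have the same sign. With $t=\max F$, we see that $v_2x-v_1y$ is constant on $F$, so $v_1$ and $v_2$ have the same sign. This contradicts $v_1+v_2+v_3=0$, and proves the first assertion.

In case (I), the true vector $\E(\D|\X)$ of an unverified subject has positive entries. The columns of $\mathbf M$ sum to one, so the entries of any null vector of $\mathbf M$ sum to zero. Hence $C(\X)$ is a point exactly when $\mathbf M$ has rank 3, which requires at least three rows. \qed

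\section{Stability of the bounds}
\label{app:B}
In this appendix, constants depend only on $\delta$. Call a law \emph{admissible} if it satisfies (C1) with $\delta/2$ in place of $\delta$.

Let $\HH$ consist of the functions $h^+_\varphi$ with $\varphi(\bx)=g(t)+\tilde g(\tilde t)$, where each component of $g$ and $\tilde g$ has uniform norm and total variation at most $4/\delta$. For a single test, omit $\tilde g$. Write $\|Q-P\|_\HH=\sup_{h\in\HH}|(Q-P)h|$. The kernel $\I$ has variation at most 2 in each argument. So, by (\ref{eq:phi}), $h^+_\varphi\in\HH$ whenever $\varphi=\varphi_{u,Q}$ with $Q$ admissible.

The monotone functions from $\mathbb R$ to $[0,1]$ have $L^2$ bracketing entropy $O(1/\epsilon)$, uniformly over probability measures \citep[Theorem 2.7.5]{vw}. A function of bounded variation is a difference of monotone functions. Also $h^+_\varphi(\bx)$ is increasing and 1-Lipschitz in each coordinate of $\varphi(\bx)$. Hence $\HH$ has bracketing entropy $O(1/\epsilon)$. By the bracketing central limit theorem and maximal inequality \citep[Theorems 2.5.6 and 2.14.2]{vw}, $\HH$ is Donsker and $\E\|P_n-P\|_\HH\le Kn^{-1/2}$.

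Both $\Gamma(u,Q)$ and $\varphi_{u,Q}$ depend only on the vector $G$ of sub-distribution functions $t\mapsto Q\{u_k1(T\le t)\}$ and $t\mapsto Q\{u_k1(\tT\le t)\}$. In each argument, $\I$ is a combination of at most five indicators of intervals, with coefficients in $[0,1]$. Replacing one measure at a time therefore gives, for vectors $G,\bar G$ arising from admissible laws,
\begin{equation}
|\Gamma(G)-\Gamma(\bar G)|+\|\varphi_G-\varphi_{\bar G}\|_\infty\le K\|G-\bar G\|_\infty .
\label{eq:lip}
\end{equation}

\begin{lemma}\label{le:env}
Let $P$ and $Q$ be admissible, and put $P_s=(1-s)P+sQ$. Let $u_s$ attain $\Gamma^+(P_s)$, and let $h_s=h^+_\varphi$ with $\varphi=\varphi_{u_s,P_s}$. Then $W(s)=\Gamma^+(P_s)$ is Lipschitz on $[0,1]$, and $W'(s)=(Q-P)h_s$ almost everywhere. In particular, $|\Gamma^+(Q)-\Gamma^+(P)|\le\|Q-P\|_\HH$.
\end{lemma}
\begin{proof}
For fixed $u$, the derivative of $\Gamma(u,P_s)$ in $s$ is $(Q-P)(u^\top\varphi_{u,P_s})$, which is uniformly bounded. So $W$ is Lipschitz. Let $W$ be differentiable at $s\in(0,1)$. The nonnegative function $r\mapsto W(r)-\Gamma(u_s,P_r)$ vanishes at $r=s$. Hence $W'(s)=(Q-P)(u_s^\top\varphi_{u_s,P_s})$. By Lemma \ref{le:foc}, the integrand equals $h_s$ almost surely under $P_s$, and therefore under both $P$ and $Q$.
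\end{proof}

\begin{lemma}\label{le:cons}
Let $P$ satisfy (C1) and (C2). Let $Q_n$ be admissible laws with $\|Q_n-P\|_\HH\to0$, and let $u_n$ be allocations with $\Gamma(u_n,Q_n)\to\Gamma^+(P)$. Put $\varphi_n=\varphi_{u_n,Q_n}$. Then $\inf_{\psi\in\Psi^+}\|h^+_{\varphi_n}-\psi\|_\infty\to0$.
\end{lemma}
\begin{proof}
After a strictly increasing transformation, the tests take values in $[0,1]$. Regard the vectors $G$ as vectors of measures on $[0,1]$. Let $\mathcal G$ be the set of those generated by allocations under $P$. This set is convex, and it is compact for weak convergence, as a continuous image of the weakly compact set of allocations. For continuous $(g,\tilde g)$, measurable selection gives
\[
\max_{G\in\mathcal G}\int(g,\tilde g)^\top dG=Ph^+_{g+\tilde g}.
\]

Let $G_n$ correspond to $(u_n,Q_n)$. Every subsequence has a further subsequence that converges weakly to some $G$. If $g$ and $\tilde g$ are polynomials, a positive multiple of $h^+_{g+\tilde g}$ belongs to $\HH$. Hence
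\[
\int(g,\tilde g)^\top dG=\lim\int(g,\tilde g)^\top dG_n\le\lim Q_nh^+_{g+\tilde g}=Ph^+_{g+\tilde g}.
\]
The inequality extends to all continuous $(g,\tilde g)$, and the separation theorem gives $G\in\mathcal G$. By (C2), $G$ has no atoms, so the sub-distribution functions converge uniformly along the subsequence. By (\ref{eq:lip}), $\Gamma(G)=\Gamma^+(P)$ and $\varphi_n\to\varphi_G$ uniformly. Thus $h^+_{\varphi_n}$ converges uniformly to $h^+_{\varphi_G}\in\Psi^+$.
\end{proof}

\section{Proof of Lemma \ref{le:red}}
\label{app:C}
Each vertex will be represented by two groups of unverified subjects, and each edge by one much smaller group. The verified subjects are placed so that it is optimal, up to negligible terms, to put one group of each vertex in class 1 and the other in class 2. This choice encodes a cut. The group of an edge then contributes a gain exactly when the edge is cut.

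We construct a finite measure and normalise it at the end, which does not affect $\Delta$. The two tests share the same class masses, so
\[
\Delta=(N-\widetilde N)/(\theta_1\theta_2\theta_3).
\]
Let $\tau>0$ be small. In this appendix, $O(\tau^j)$ denotes a quantity bounded by $KM^K\tau^j$, for an absolute constant $K$, uniformly over allocations. At the end, $\tau$ is taken to be a sufficiently high fixed integer power of $1/M$.

\medskip\noindent\emph{Step 1: the unverified subjects.}
Number the vertices $1,\dots,M$, and write edges as $(a,b)$ with $a<b$. Each vertex $a$ has two \emph{vertex pieces} $a^1,a^2$, each of mass $\tau^5$. Each edge has one \emph{edge piece}, of mass $\tau^7$. On each test scale, the pieces are arranged in consecutive blocks $1,\dots,M$. Block $a$ begins with $a^1$ and ends with $a^2$, and its edge pieces lie between them in any order. The piece of edge $(a,b)$ belongs to block $b$ on the scale of $T$, and to block $a$ on the scale of $\tT$.

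On each scale, the $j$-th piece occupies the interval $[2j-1,2j]$. The mass of a piece is uniform on the increasing diagonal of the product of its two intervals. Let $L$ be one more than twice the number of pieces, and let $\nu$ be the measure of the unverified subjects. We identify each block with the smallest interval that contains its pieces.

\medskip\noindent\emph{Step 2: the verified subjects.}
Put $z_a=1+(M+1-a)\tau$ and $x_a=1/z_a$, for $0\le a\le M$. On both scales, place uniformly a mass $x_0$ of class 1 on $[-4,-3]$, a mass $1$ of class 2 on $[-2,-1]$, and a mass $1$ of class 3 on $[L,L+1]$.

For $t\in[0,L]$ on the scale of $T$, now let $x(t)$ be the \emph{verified} mass of class 1 below $t$, $y(t)$ that of class 2 in $[0,t]$, and $z(t)$ that of class 3 above $t$. Define $\tilde x,\tilde y,\tilde z$ likewise for $\tT$. We prescribe these functions by the following table, with linear interpolation elsewhere:
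\[
\begin{array}{c|ccc|ccc}
 & x & y & z & \tilde x & \tilde y & \tilde z\\\hline
t=0 & x_0 & 0 & z_0 & x_0 & 0 & z_0\\
\text{block }a & x_a\{1+g^+(t)\} & 2a\tau^4 & z_a\{1-g^-(t)\} & 1 & (2a+1)\tau^4 & 1\\
t=L & 1 & (2M+2)\tau^4 & 1 & 1 & (2M+2)\tau^4 & 1
\end{array}
\]
The functions $g^\pm$ will be chosen in Step 4. They are nonnegative, nondecreasing, continuous, piecewise linear and $O(\tau^4)$. For small $\tau$, all six functions therefore have the required monotonicity. Each class has the same verified mass on the two scales. We join its two marginal distributions by the quantile coupling, which is a mixture of uniform laws on segments of positive slope.

\medskip\noindent\emph{Step 3: only two classes matter on each piece.}
Group the ordered triples counted by $N$ according to their number of unverified members. Triples with three unverified members have mass $O(\tau^{15})$. Those whose only verified member is the middle one have mass $O(\tau^{14})$. Therefore
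\begin{equation}
\begin{split}
N={}&N_0+\int u^\top\Phi\,d\nu\\
&+\iint_{t<t'}\big\{z(t')u_1(t)u_2(t')+x(t)u_2(t)u_3(t')\big\}\,d\nu(t)\,d\nu(t')+O(\tau^{14}).
\end{split}
\label{eq:exp}
\end{equation}
Here unverified subjects are indexed by their value of $T$, the term $N_0$ does not depend on $u$, and
\[
\Phi_1(t)=\int_t^Lz\,dy,\qquad\Phi_2(t)=x(t)z(t),\qquad\Phi_3(t)=x_0+\int_0^tx\,dy .
\]
The analogous expansion holds for $\widetilde N$. Put $\Lambda=\Phi(T)-\widetilde\Phi(\tT)$. Since $x,z,\tilde x,\tilde z$ are all $1+O(\tau)$,
\[
\Lambda_3-\Lambda_1=2\{y(T)-\tilde y(\tT)\}+O(\tau^5).
\]
The term in braces equals $-\tau^4$ on vertex pieces, and $(2b-2a-1)\tau^4\ge\tau^4$ on the piece of edge $(a,b)$.

Now move an unverified mass $\epsilon$ from class 3 to class 1 on vertex pieces, or from class 1 to class 3 on edge pieces. The linear part of $N-\widetilde N$ increases by at least $\tau^4\epsilon$. The exact contribution of all triples with two or more unverified members changes by $O(\tau^5)\epsilon$. In maximising $N-\widetilde N$, we may thus assume that
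\[
u=(\tfrac12-\sigma,\ \tfrac12+\sigma,\ 0)\ \text{ on vertex pieces},\qquad
u=(0,\ \tfrac12+\sigma,\ \tfrac12-\sigma)\ \text{ on edge pieces},
\]
where $\sigma$ is an arbitrary measurable function with $|\sigma|\le1/2$.

\medskip\noindent\emph{Step 4: cancelling the linear term.}
In the double integral of (\ref{eq:exp}), replace $x$ and $z$ on block $a$ by $x_a$ and $z_a$. The error is $O(\tau^{14})$. Let $c_0$ be the exact value of $N-\widetilde N$ at $\sigma=0$. Expanding in $\sigma$ gives
\[
N-\widetilde N=c_0+\int(\Lambda_2-\Lambda_*+\ell)\,\sigma\,d\nu+\mathcal Q(\sigma)+O(\tau^{14}).
\]
Here $\Lambda_*$ is $\Lambda_1$ on vertex pieces and $\Lambda_3$ on edge pieces. The function $\ell$ and the quadratic form $\mathcal Q$ come from the double integrals, and do not depend on $g^\pm$. The function $\ell$ is $O(\tau^5)$ and is affine on each piece.

Since $y$ and $\tilde y$ are constant on blocks, $\Lambda_*$ is constant on each piece. It is $O(\tau^4)$, and it differs by $O(\tau^8)$ from the value $\Lambda_*^0$ obtained with $g^+=g^-=0$. Moreover, $\Lambda_2=g^+-g^-+O(\tau^8)$.

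On the scale of $T$, define $g=\Lambda_*^0-\ell$ on the pieces, put $g(0)=g(L)=0$, and interpolate linearly. Let $g^+(t)$ and $g^-(t)$ be the positive and negative variations of $g$ on $[0,t]$. They have the properties required in Step 2, and $g^+-g^-=g$. The coefficient of $\sigma$ above is now $O(\tau^8)$, so the linear term is $O(\tau^{13})$.

\medskip\noindent\emph{Step 5: the quadratic term.}
For vertices $a,c$ and edges $e$, define
\[
s_a=\int_{a^1}\sigma\,d\nu,\qquad S_c=\sum_{a\le c}\int_{a^1\cup a^2}\sigma\,d\nu,\qquad r_e=\int_e\sigma\,d\nu,
\]
and put $S_0=0$. Then $|s_a|\le\tau^5/2$ and $|r_e|\le\tau^7/2$. Consider the coefficient of $\sigma(t)\sigma(t')$, for $t<t'$, in the double integral for $N$. There are four cases.
\begin{itemize}
\item Both subjects lie in vertex pieces, with $t'$ in block $a$. The coefficient is $-z_a$, whereas for $\widetilde N$ it is $-1$. Vertex pieces have the same order on both scales, and $z_a-1=\tau\,\#\{c:a\le c\le M\}$. So these pairs contribute $-\frac{\tau}{2}\sum_{c=1}^MS_c^2$ to $\mathcal Q$.
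\item The first lies in a vertex piece and the second in an edge piece. The coefficient is $-2+O(\tau)$, whereas for $\widetilde N$ it is $-2$. The integral of $\sigma$ over the vertex pieces that precede edge $(a,b)$ is $S_{b-1}+s_b$ on the scale of $T$, and $S_{a-1}+s_a$ on the scale of $\tT$.
\item The first lies in an edge piece and the second in a vertex piece. Then $u_1(t)=u_3(t')=0$, so the integrand vanishes. The same holds for $\widetilde N$.
\item Both lie in edge pieces. Such pairs have total mass $O(\tau^{14})$.
\end{itemize}
Altogether,
\begin{equation}
N-\widetilde N=c_0-\frac\tau2\sum_{c=1}^MS_c^2-2\sum_{e=(a,b)}r_e\,(s_b-s_a+S_{b-1}-S_{a-1})+O(\tau^{13}).
\label{eq:cut}
\end{equation}

Let $\kappa^*$ be the size of a maximum cut. The convex function $\sum_{(a,b)}|s_b-s_a|$ attains its maximum over the cube $|s_a|\le\tau^5/2$ at a corner, so that maximum is $\tau^5\kappa^*$. Each $S_c$ occurs in at most $M$ edge terms. Hence the two sums in (\ref{eq:cut}) contribute at most
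\[
\tau^{12}\kappa^*+\sum_{c=1}^M\Big(M\tau^7|S_c|-\frac\tau2S_c^2\Big)\le\tau^{12}\kappa^*+\frac12M^3\tau^{13}.
\]
Conversely, take $\sigma=\pm1/2$ on $a^1$ according to the side of $a$ in a maximum cut, and take the opposite value on $a^2$. Then every $S_c$ vanishes. Choosing $\sigma=\pm1/2$ with the appropriate sign on each edge piece gives the contribution $\tau^{12}\kappa^*$. Therefore
\[
\max_u\,(N-\widetilde N)=c_0+\tau^{12}\{\kappa^*+O(\tau)\}.
\]

\medskip\noindent\emph{Step 6: moving the threshold to zero.}
Put $c_1=-c_0-\tau^{12}(\kappa-\frac12)$, which is $O(\tau^4)$. Add a verified mass $|c_1|/x_0$ of class 3, uniform on $[-1,0]$ on one scale and on $[-3,-2]$ on the other. Where it lies on $[-1,0]$, it creates ordered triples of total mass exactly $|c_1|$, whatever the allocation. Where it lies on $[-3,-2]$, it creates none. Choosing the scales according to the sign of $c_1$ thus adds exactly $c_1$ to $N-\widetilde N$. We now have
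\[
\max_u\,(N-\widetilde N)=\tau^{12}\{\kappa^*-\kappa+\tfrac12+O(\tau)\}.
\]

The verified mass and the total mass of each class are at least $1$, and both equal $1+O(\tau)$. Take $\tau$ to be a sufficiently high fixed integer power of $1/M$. Then the last remainder $O(\tau)$ is at most $1/4$ in absolute value, $1\le\theta_1\theta_2\theta_3\le2$ for every allocation, and the normalised measure belongs to $\mathcal P$. It follows that $\Delta^+\ge\tau^{12}/8$ if $\kappa^*\ge\kappa$, and $\Delta^+\le-\tau^{12}/8$ otherwise.

Finally, all the numbers used are rational. They are obtained in a fixed number of stages, by integrating piecewise polynomials of bounded degree with polynomially many pieces and by inverting piecewise linear functions. They are therefore computable in polynomial time. \qed

\end{document}
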